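# Generic Chattering in Shape Optimization with Geometric Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider shape optimization by the method of mappings in two or three dimensions, with an $H^m$ Tikhonov term and the constraint that a closed design boundary stays in a convex set $C$. We study solutions that satisfy a coercive second-order condition, at points where they touch a smooth part of $\partial C$, for a residual set of smooth linear perturbations of the objective. If $m\ge3$, as is the case for every admissible integer order in three dimensions, the contact set has no tangent half-space at any point. Near a boundary point of a contact patch on a surface, the free boundary therefore cannot be covered by a curve of finite length. For every admissible $m$, the support of the singular part of the Lagrange multiplier is the whole free boundary. In the presence of a free boundary, Moreau-Yosida regularization thus does not converge with first order. Its order is at most $3/4$ for $H^2$ curves and at most $5/6$ for $H^3$ surfaces. The generic absence of tangent half-spaces also holds for the polyharmonic obstacle problem of order $2m\ge6$ in every dimension.

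**Keywords** Shape Optimization · Geometric Constraints · Chattering · Polyharmonic Obstacle Problem · Moreau-Yosida Regularization

## 1 Introduction

The method of mappings describes a shape in $\mathbb R^d$ by a displacement $u$ of a reference boundary $\Gamma$. A design restriction then becomes a pointwise constraint on $\tau=\mathrm{id}+u$. Keuthen and Ulbrich [15] treated such constraints in function space. After elimination of the state, their problem is the case $\ell=0$ of

$$\min_{u\in\mathscr U}\ J(u)+\frac\beta2\|u\|_{\mathscr U}^2-\int_\Gamma\ell\cdot u\qquad\text{s.t. }\tau(\Gamma)\subset C. \tag{1}$$

Here $C$ is closed and convex, and the Hilbert space $\mathscr U$ has to embed into $C^{1,\alpha}$. For $\mathscr U=H^m$ the admissible integer orders are $m\ge2$ if $d=2$ and $m\ge3$ if $d=3$. The smooth load $\ell$ is our parameter. Changing it amounts to moving the center of the Tikhonov term.

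In [15] the constraint is replaced by a Moreau-Yosida penalty with parameter $\gamma$, and convergence rates are derived along the lines of [12]. The computations there show the much better rate $\gamma^{-1}$. Keuthen and Ulbrich attribute this to additional regularity of the Lagrange multiplier and propose to investigate the matter. Behind it lies a geometric question: how does an optimal shape leave the wall $\partial C$? One might expect a contact patch with a smooth edge, beyond which the shape is free.

We show that in three dimensions this generically never happens. Let $\Gamma$ be closed, let $J$ have a Lipschitz continuous shape gradient with continuous density, and consider solutions that satisfy the second-order condition of [15]. Let $A$ be the contact set. For $\ell$ in a residual subset of $C^\infty$, the following holds wherever $\partial C$ is smooth.

- If $m\ge3$, then $A$ has no tangent half-space at any point (Theorem 1). For $d=3$, no curve of finite length covers $\partial A$ near a boundary point of $\operatorname{int}A$ (Corollary 1).
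- For all admissible $m$, the singular part of the multiplier has support $\partial A$. For odd $m$ it does not charge the closure of $\operatorname{int}A$, so further contacts accumulate at every boundary point of a patch (Theorem 2).
- If $\partial A\neq\emptyset$, the rate $\gamma^{-1}$ is impossible. If $d=2$ or $m$ is odd, the order is at most $1-\frac1{2m}$ (Theorem 3).

We assume neither strict complementarity nor any regularity of $A$. Contact patches occur for open sets of data, and genericity cannot be dropped (section 4.1). These statements concern the continuous problem, so they do not conflict with the rate $\gamma^{-1}$ on a fixed mesh.

The closest earlier results concern ordinary differential equations. Jacobson, Lele and Speyer [14] found a sign obstruction to boundary arcs for state constraints of odd order at least three. Robbins [18] showed that for order three such arcs are typically reached through infinitely many touch points. See [6] for junction conditions when there are finitely many junctions. The case $d=2$ of Corollary 1 is chattering of Robbins' type. For surfaces there is no sequence of junctions to analyze, and we know of no corresponding result. The biharmonic obstacle problem is studied in [7,2]. For the classical obstacle problem the generic picture is the opposite of ours. There the free boundary is generically smooth in low dimensions [16,10].

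Our main step is a separation estimate between the exceptional points of two solutions, followed by a covering argument. This scheme comes from [16,10], where it removes singular points and rests on the comparison principle. Here it removes regular points, and we replace comparison by a doubling inequality for differences of solutions.

Section 2 gives the assumptions and a local form of the optimality system. Sections 3.1 and 3.2 exclude tangent half-spaces, sections 3.3 and 3.4 treat the multiplier, and section 3.5 treats the regularization. Section 4 contains an example with persistent patches and the scalar obstacle problem in arbitrary dimension.

The letter $c$ denotes varying positive constants. The norm of $H^{-m}(B_r)$ is the one dual to $\|D^m\cdot\|_{L^2}$ on $H_0^m(B_r)$. A property holds for *generic* $\ell$ if it holds outside a meagre subset of $C^\infty$.

## 2 Shape optimization problem

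### 2.1 Assumptions and optimality conditions

The following is assumed everywhere except in sections 3.1 and 4.2.

**Assumption 1**

1. *$d\in\{2,3\}$, $n=d-1$, and $\Gamma\subset\mathbb R^d$ is a compact connected $C^\infty$ hypersurface without boundary. Further $\beta>0$, and $\mathscr U=H^m(\Gamma,\mathbb R^d)$ with an integer $m>1+n/2$.*
2. *The inner product of $\mathscr U$ is $\langle Lu,v\rangle$. Here $L$ is a scalar differential operator with smooth coefficients, and $L-(-\Delta_\Gamma)^m$ has order at most $2m-2$.*
3. *$C\subset\mathbb R^d$ is closed and convex and has nonempty interior.*
4. *$J$ is of class $C^2$ on an open set $\mathscr O\subset\mathscr U$, and $J'(u)v=\int_\Gamma F(u)\cdot v$ with a locally Lipschitz map $F:\mathscr O\to C(\Gamma,\mathbb R^d)$.*

*Remark:* Item 2 includes $L=(1-\Delta_\Gamma)^m$. Item 4 is the Hadamard form of the shape derivative. The map $F$ may be nonlinear and nonlocal, and the state equation enters only through it.

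Put $j=J+\frac\beta2\|\cdot\|^2_{\mathscr U}$. A feasible $u\in\mathscr O$ is stationary for (1) if

$$\beta Lu+F(u)-\ell+\lambda=0 \tag{2}$$

with $\lambda$ in the normal cone of the feasible set. A constant map $\tau$ with value in $\operatorname{int}C$ is a Slater point for the uniform norm. Hence $\lambda$ is a vector measure, and $\frac{d\lambda}{d|\lambda|}(x)$ is an outer normal of $C$ at $\tau(x)$ for $|\lambda|$-a.e. $x$ [19]. We denote its singular part with respect to surface measure by $\lambda_s$.

We call a stationary $u$ a *stable solution* if $j''(u)$ is coercive on $\mathscr U$. This is Assumption 9 of [15]. We set

$$A=\{x\in\Gamma\mid\tau(x)\in\partial C\},\qquad G=\operatorname{int}A .$$

Let $\Gamma^*$ be the open set of all $x$ such that $\tau(x)\in\operatorname{int}C$ or $\partial C$ is of class $C^\infty$ near $\tau(x)$. If $C$ is smooth, then $\Gamma^*=\Gamma$.

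In a chart, for a unit vector $e$ and $\delta>0$, define the cones

$$\Lambda^\pm_\delta(x,e)=\{y\mid\pm(y-x)\cdot e>\delta|y-x|\}.$$

**Definition 1** A point $x\in\Gamma^*$ is an *edge point* if there is a unit vector $e$ such that for every $\delta>0$ there is $R>0$ with

$$\Lambda_\delta^-(x,e)\cap B_R(x)\subset A,\qquad|\lambda|\big(\Lambda_\delta^+(x,e)\cap B_R(x)\big)=0. \tag{3}$$

This does not depend on the chart. It includes every point at which $A$ has a *tangent half-space*, by which we mean that the second set in (3) is even disjoint from $A$.

### 2.2 Branches of solutions and local equations

We use arclength charts for $n=1$ and isothermal charts for $n=2$. Then $\Delta_\Gamma=a\Delta$ with a smooth $a>0$. Let $b$ be the signed distance to $\partial C$, positive in $\operatorname{int}C$.

A *branch* consists of an open ball $\mathscr B\subset\mathscr U$, a ball $B$ whose double $2B$ is relatively compact in a chart, and a number $k_0\in\mathbb N$, such that

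- $\overline{\mathscr B}\subset\mathscr O$, and on $\overline{\mathscr B}$ the Hessian $j''$ is uniformly coercive and $F$ is Lipschitz;
- for all $u\in\mathscr B$, the set $\tau(2B)$ lies in a fixed closed ball near which $b$ is smooth.

Let $\mathscr L$ be the set of smooth $\ell$ with $\|\ell\|_\infty<k_0$ for which (1) has a stationary point in $\mathscr B$. This point is the minimizer of a strongly convex problem on $\overline{\mathscr B}$, which depends Lipschitz continuously on $\ell$. Hence $\mathscr L$ is open, $u$ and $\lambda\in\mathscr U^*$ depend continuously on $\ell\in\mathscr L$, and

$$\|u'-u\|^2_{\mathscr U}\le c\int_\Gamma(\ell'-\ell)\cdot(u'-u)\qquad\text{for }\ell,\ell'\in\mathscr L. \tag{4}$$

Primes on $u$, $\tau$ and related quantities refer to the load $\ell'$.

By the Lindelöf property we can fix countably many branches with the following property. For each $\ell$, each stable solution $u$ and each $x\in A\cap\Gamma^*$, one of them satisfies $\ell\in\mathscr L$, $u\in\mathscr B$ and $x\in B$, with $B$ as small as we like. Unless stated otherwise, constants depend only on the branch.

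We put

$$\theta=a^{(m-1)/2},\qquad z=\theta\,b(\tau),\qquad N=\nabla b(\tau).$$

Let $\mathscr P_k$ be the class of finite sums of terms $\phi(x,\tau)\,D^{k_1}\tau\cdots D^{k_i}\tau$, taken componentwise, with $\phi$ smooth, $i\ge0$, orders $1\le k_1,\dots,k_i\le k$, and $k_1+\dots+k_i\le2m$.

**Lemma 1** *On a branch, $\tau$ is bounded in $W^{2m-1,p}(\Gamma)$ for every $p<2$. On $2B$ we have*

$$(-\Delta)^m(\theta\tau)=\mu N+\kappa(\ell-F(u))+Q_0, \tag{5}$$

$$(-\Delta)^mz=\mu-g,\qquad z\ge0,\quad\mu\ge0,\quad z\mu=0, \tag{6}$$

$$g=\kappa N\cdot(F(u)-\ell)+\sum_i\partial_i\tau\cdot\partial_iY+Q_1,\qquad \Delta Y=2m\kappa D^2b(\tau)(F(u)-\ell)+Q_2. \tag{7}$$

*Here $\kappa>0$ is smooth, $\mu$ is a smooth positive multiple of $|\lambda|$, $Q_0,Q_1,Y\in\mathscr P_{2m-2}$, and $Q_2\in\mathscr P_{2m-1}$. The function $g$ is bounded in $L^q(B)$ for every $q<\infty$.*

*Proof* If $B_\rho(y_0)\subset C$, then $\rho|\lambda|(\Gamma)\le\langle\lambda,\tau-y_0\rangle\le c$. So $Lu$ is a bounded measure, and elliptic regularity gives the first claim. As $n\le2$, it follows that $\tau$ is bounded in $C^{2m-3}$ and in every $W^{2m-2,q}$, $q<\infty$. Elements of $\mathscr P_{2m-2}$ are therefore bounded in every $L^q$. Elements of $\mathscr P_{2m-1}$ are bounded in every $L^p$, $p<2$.

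By induction,
$$(a\Delta)^m=a^m\Delta^m+m(m-1)a^{m-1}\nabla a\cdot\nabla\Delta^{m-1}$$
up to terms of order $2m-2$. Up to such terms this is also the operator $v\mapsto a^{(m+1)/2}\Delta^m(\theta v)$. Thus (2) gives (5) with $\kappa=a^{-(m+1)/2}/\beta$.

Set $Y=2mD^2b(\tau)(-\Delta)^{m-1}(\theta\tau)$. The chain and product rules give

$$(-\Delta)^mz\equiv N\cdot(-\Delta)^m(\theta\tau)-\sum_i\partial_i\tau\cdot\partial_iY \mod\mathscr P_{2m-2},$$
$$\Delta Y\equiv-2mD^2b(\tau)(-\Delta)^m(\theta\tau)\mod\mathscr P_{2m-1}.$$

Both identities extend from smooth maps to $\tau$ by mollifying $\theta\tau$. Inserting (5) and using $|N|=1$ and $D^2b(\tau)N=0$ yields (6) and (7). Finally, (7) bounds $Y$ in $W^{2,p}(B)$ for all $p<2$, hence $\nabla Y$ in every $L^q(B)$. □

The dependence of $g$ on the solution is two derivatives weaker than the principal part of (6).

**Lemma 2** *Let $m\ge3$ and $\ell,\ell'\in\mathscr L$. Then $g-g'=\kappa N'\cdot(\ell'-\ell)+\mathfrak r$, where for every ball $B_r(x)\subset B$ with $r\le1$*

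$$\|\mathfrak r\|_{H^{-m}(B_r(x))}\le cr^2E,\qquad E=\|u'-u\|_{\mathscr U}+\|D^2b(\tau')(\ell'-\ell)\|_{L^1(2B)}.$$

*Proof* Let $V=u'-u$ and $Q\in\mathscr P_k$ with $m\le k\le2m-1$. We claim that

$$\|Q(\tau')-Q(\tau)\|_{H^{m-k}+L^1}\le c\|V\|_{\mathscr U}.$$

The difference is a sum of terms $\phi\,D^iV$ with $0\le i\le k$. If $i<m$, then $\phi$ is bounded in $L^{3/2}$ and $\|D^iV\|_{L^3}\le c\|V\|_{\mathscr U}$. If $i\ge m$, then $\phi$ has total order at most $2m-i$. Since $\tau$ and $\tau'$ are bounded in $C^{2m-3}\subset C^m$, the factor $\phi$ is bounded in $C^{i-m}$ and is a multiplier of $H^{m-i}$. This proves the claim.

We have $L^1\subset H^{1-m}$. By (7), both $Y'-Y$ and $\Delta(Y'-Y)$ are thus bounded by $cE$ in $H^{1-m}(2B)$. Interior regularity gives $\|Y'-Y\|_{H^{3-m}(B)}\le cE$. The formula for $g$ now bounds $\mathfrak r$ by $cE$ in $H^{2-m}(B)+L^1(B)$. It remains to note that
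$$\|\psi\|_{H^{m-2}}+\|\psi\|_\infty\le cr^2\|D^m\psi\|_{L^2}\qquad\text{for }\psi\in H_0^m(B_r),$$
because $m-n/2\ge2$. □

## 3 The contact set and the multiplier

### 3.1 Estimates near a half-space

In this subsection $n\ge1$ is arbitrary and $m\ge3$. Let $\sigma_Z(r)$ be the quadratic mean of $Z$ over $B_r\subset\mathbb R^n$. We call $(Z,f)\in H^m(B_1)\times H^{-m}(B_1)$ a *$\delta$-flat pair* if

- $\sigma_Z(1)\le1$ and $\|f\|_{H^{-m}(B_1)}\le\delta$;
- $Z=0$ for $y_n<-3\delta$, and $(-\Delta)^mZ=f$ for $y_n>3\delta$;
- $\langle(-\Delta)^mZ-f,\zeta^2Z\rangle\le0$ for all $\zeta\in C_c^\infty(B_1)$.

By complementarity, the last condition holds for solutions of (6) with $f=-g$, and for differences $z'-z$ with $f=g-g'$. Put

$$k_m=\begin{cases}2m&m\text{ odd},\\2m-1&m\text{ even},\end{cases}\qquad\qquad\alpha_\nu=m+\nu+\tfrac14\quad(\nu=0,1).$$

Note that $k_m-m\ge3$. The case $\nu=1$ is needed only in section 4.2.

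**Lemma 3** *There are $\eta\in(0,\frac12)$ and $\delta_0>0$, depending only on $m$ and $n$, such that the following holds for $\nu\in\{0,1\}$ and every $\delta_0$-flat pair $(Z,f)$.*

*(i) If $\Pi=(y_n^+)^mp$ with a polynomial $p$ of degree at most $\nu$, then $\sigma_\Pi(\eta)\ge2\eta^{\alpha_\nu}\sigma_\Pi(1)$.*

*(ii) If $\sigma_Z(\eta)\ge\eta^{\alpha_\nu}$, then $\sigma_Z(\eta^2)\ge\eta^{\alpha_\nu}\sigma_Z(\eta)$.*

*(iii) If $Z\ge0$ and $(-\Delta)^mZ\ge f$, then $\sigma_Z(\eta)\le\eta^{k_m-1/4}$.*

*Proof* The functions $\Pi$ form a finite-dimensional space. Splitting $\Pi$ into homogeneous parts gives $\sigma_\Pi(\eta s)\ge c_1\eta^{m+\nu}\sigma_\Pi(s)$ for all $s>0$. This implies (i) for small $\eta$.

Consider $\delta$-flat pairs with $\delta\to0$. The last condition in the definition gives Caccioppoli's inequality, hence bounds in $H^m_{loc}(B_1)$. A subsequence converges in $L^2_{loc}$ to some $Z\in H^m_{loc}(B_1)$ with $\sigma_Z(1)\le1$, which vanishes for $y_n<0$ and is polyharmonic for $y_n>0$. It suffices to find $\eta$ such that all these limits satisfy the conclusions of (ii) and (iii) strictly.

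By boundary regularity for the Dirichlet problem [1], $Z$ is smooth on the closed upper half of $B_{1/2}$, with bounds depending only on $m$ and $n$. Hence, for some $\Pi$ as in (i),

$$|Z(y)|\le c|y|^m,\qquad|Z(y)-\Pi(y)|\le c|y|^{m+\nu+1}\qquad\text{in }B_{1/2}. \tag{8}$$

Under the hypothesis of (ii) we get

$$\sigma_Z(\eta^2)\ge c_1\eta^{m+\nu}\sigma_Z(\eta)-c\eta^{2m+2\nu+1}\ge(c_1-c\eta^{3/4})\,\eta^{m+\nu}\sigma_Z(\eta),$$

which exceeds $\eta^{\alpha_\nu}\sigma_Z(\eta)$ for small $\eta$.

In case (iii), $Z\ge0$ and $(-\Delta)^mZ$ is a nonnegative measure. Suppose $\partial_n^kZ$ is the first normal derivative with nonzero trace on $\{y_n=0\}$, and $k\le2m-1$. Then $\Delta^mZ$ contains a layer of transversal order $2m-1-k$ with this trace as density. For a measure this forces $k=2m-1$, and the trace has the sign $(-1)^m$. On the other hand $Z\ge0$ makes the trace nonnegative, so it vanishes if $m$ is odd. In all cases $|Z|\le c|y|^{k_m}$, which gives (iii) for small $\eta$. □

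### 3.2 Generic absence of edge points

By (iii), a solution vanishes at an edge point almost to order $k_m$. By (ii), a difference of solutions that resembles $(y_n^+)^m$ at one scale cannot decay much faster than $r^m$ at smaller scales. Two such solutions cannot have edge points close to each other. We now make this quantitative.

Fix a branch. For a unit vector $e$ and $R\in(0,1]$, let $\mathscr F(\delta,e,R)$ be the set of $(\ell,x)\in\mathscr L\times B$ that satisfy $B_R(x)\subset B$ and (3). It is relatively closed, since the cones are open and $z$ and $\mu$ depend continuously on $\ell$.

**Lemma 4** *Let $m\ge3$. There is $\delta>0$, depending only on the branch, with the following property. For every $(\ell_0,x_0)\in\mathscr F=\mathscr F(\delta,e,R)$ there are a smooth $h\ne0$, a neighborhood $\mathscr N$ of $(\ell_0,x_0)$ and a constant $c_*$ such that*

$$(\ell,x),\ (\ell+th,x')\in\mathscr F\cap\mathscr N\quad\Longrightarrow\quad|t|\le c_*|x-x'|^{5/2}.$$

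*Proof* Let $x_0=0$, $e=e_n$, $\delta\le\min\{\delta_0,\frac1{10}\}$ and $\varepsilon=\delta R$. Fix $\zeta\in C_c^\infty(B_3)$ with $\zeta=1$ on $B_2$, and put

$$\varphi=(-\Delta)^m(\zeta y_n^m),\qquad\varphi_\varepsilon=\varepsilon^{-n}\varphi(\cdot/\varepsilon),\qquad h=\kappa^{-1}\varphi_\varepsilon\tilde N.$$

Here $\tilde N$ is smooth with $|\tilde N-N_0|\le\varepsilon^m$, and the index $0$ refers to $\ell_0$. Note that $h=0$ on $B_{2\varepsilon}$. Define $\mathscr N$ by $|x|<\delta\varepsilon/2$ and $\|u-u_0\|_{\mathscr U}<\varepsilon^m$.

By symmetry assume $t>0$, and write $\ell'=\ell+th$, $V=u'-u$ and $Z=z'-z$.

*1. Energy estimate.* We have $\|Z\|_{H^m(B)}\le c\|V\|_{\mathscr U}$ and $|Z-\theta\tilde N\cdot V|\le c\varepsilon^m\|V\|_{\mathscr U}$. The function $Z$ vanishes on $B_{\varepsilon/2}(-\varepsilon e_n)$, so Poincaré's inequality gives $\|Z\|_{L^2(B_{3\varepsilon})}\le c\varepsilon^m\|V\|_{\mathscr U}$. Now (4) yields

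$$\|V\|_{\mathscr U}\le ct\varepsilon^{m-n/2}. \tag{9}$$

Since $D^2b(\tau')N'=0$, also $\|D^2b(\tau')h\|_{L^1}\le c\varepsilon^m$. By Lemma 2,

$$(-\Delta)^mZ=\mu'-\mu+t\varphi_\varepsilon\,N'\cdot\tilde N+\mathfrak r,\qquad\|\mathfrak r\|_{H^{-m}(B_r(x))}\le cr^2t\varepsilon^{m-n/2}\quad(r\le R). \tag{10}$$

*2. The scale $\varepsilon$.* Let $T=t\varepsilon^{2m-n}$ and $\hat Z(y)=Z(x+\varepsilon y)/T$ on $B_{1/\delta}$. We claim that $\hat Z\to(y_n^+)^m$ in $L^2(B_1)$ as $\delta\to0$, uniformly with respect to all other choices.

Take any sequence of configurations with $\delta\to0$. By (9), $\|D^m\hat Z\|_{L^2}\le c$, and $\hat Z$ vanishes on a fixed ball. So a subsequence converges weakly in $H^m_{loc}(\mathbb R^n)$. The limit vanishes for $y_n<0$. After rescaling, $\mathfrak r$ has norm $O(\varepsilon^2)$ on each fixed ball. By (10), the limit therefore solves $(-\Delta)^m\hat Z=\varphi$ for $y_n>0$.

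Let $X$ be the difference of this limit and $\zeta(y_n^+)^m$. It vanishes for $y_n<0$, is polyharmonic for $y_n>0$, and has $D^mX\in L^2(\mathbb R^n)$. Poincaré's inequality gives $\sigma_X(\rho)\le c\rho^{m-n/2}$. The first estimate in (8), rescaled, gives $|X(y)|\le c\rho^{-n/2}|y|^m$ for all large $\rho$. Hence $X=0$, which proves the claim.

*3. Smaller scales.* Let $\sigma(r)$ be the quadratic mean of $Z$ over $B_r(x)$, and let $r_i=\eta^i\varepsilon$. For small $\delta$, step 2 and Lemma 3(i) show that $\sigma(\varepsilon)\ge c_2T$ with $c_2>0$, and that

$$\sigma(r_{i+1})\ge\eta^{\alpha_0}\sigma(r_i) \tag{11}$$

holds for $i=0$. Suppose (11) holds up to the index $i$. Then

$$\sigma(r_i)\ge c_2T(r_i/\varepsilon)^{m+1/4}. \tag{12}$$

Suppose also that $|x-x'|\le\delta r_i$. We have $h=0$ on $B_{r_i}(x)$, and by (10), (12) and $n\le2$,

$$\frac{\|r_i^{2m}\mathfrak r(x+r_i\,\cdot)\|_{H^{-m}(B_1)}}{\sigma(r_i)}\le\frac{cT\varepsilon^2(r_i/\varepsilon)^{m+2-n/2}}{c_2T(r_i/\varepsilon)^{m+1/4}}\le c\varepsilon^2 .$$

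The cone conditions at $x$ and $x'$ now show that
$$\big(Z(x+r_i\,\cdot),\ r_i^{2m}\mathfrak r(x+r_i\,\cdot)\big)/\sigma(r_i)$$
is $\delta_0$-flat if $\delta$ is small. Lemma 3(ii) gives (11) for $i+1$.

We fix such a $\delta$. Then (12) holds up to and including the first index $i$ with $\delta r_i<|x-x'|$. If $x=x'$, it holds for all $i$.

*4. Decay of each solution.* From here on, constants may also depend on $R$. Lemma 1 with $q=4n$ gives
$$\|r^{2m}g(x+r\,\cdot)\|_{H^{-m}(B_1)}\le cr^{2m-1/4}.$$
For a large constant $M$, apply Lemma 3(iii) inductively to the pairs
$$\big(z(x+r\,\cdot),-r^{2m}g(x+r\,\cdot)\big)/(Mr^{k_m-1/4}),\qquad r=R,\ \eta R,\ \eta^2R,\dots$$
This shows that the quadratic mean of $z$ over $B_r(x)$ is at most $cr^{k_m-1/4}$ for $r\le R$. The same holds for $z'$ at $x'$. Hence $\sigma(r)\le cr^{k_m-1/4}$ whenever $\eta|x-x'|\le r\le\varepsilon$.

Comparison with (12) gives $t\le cr_i^{k_m-m-1/2}\le cr_i^{5/2}$. If $x\ne x'$, we take the first $i$ with $\delta r_i<|x-x'|$ and obtain the assertion. If $x=x'$, letting $i\to\infty$ contradicts $t>0$. □

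**Theorem 1** *Let Assumption 1 hold with $m\ge3$. For generic $\ell$, no stable solution of (1) has an edge point.*

*Proof* Fix a branch and take $\delta$ from Lemma 4. If $x\in B$ is an edge point, then $(\ell,x)\in\mathscr F(\delta,e,R)$ for some rational $R$ and some $e$ in a fixed countable dense set of directions.

Each of these sets $\mathscr F$ is covered by countably many products $\mathscr N_1\times D$, with $\mathscr N_1$ open and $D$ compact, on which the conclusion of Lemma 4 holds. The set

$$\mathscr E=\{\ell\in\mathscr N_1\mid(\ell,x)\in\mathscr F\text{ for some }x\in D\}$$

is relatively closed in $\mathscr N_1$. Cover $D$ by $cr^{-n}$ sets of diameter $r$. By Lemma 4, for any $\ell$ the set $\{t\mid\ell+th\in\mathscr E\}$ has measure at most $cr^{5/2-n}$. Letting $r\to0$ shows that it is a null set.

Thus $\mathscr E$ has no interior points and is nowhere dense. The union of the countably many sets $\mathscr E$, over all branches, is meagre. □

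*Remark:* (i) Each $\mathscr E$ meets all lines of one direction in null sets. So the conclusion also holds for almost every $\ell$ in the sense of prevalence [13].

(ii) The case $m=2$, $d=2$ behaves differently. There $g$ is continuous, and $z''''=-g$ in each gap of $A$. A clamped beam under a negative load is negative, so no gap fits into a region where $g>0$. Every point of $\partial G$ with $g>0$ is then an edge point.

**Corollary 1** *Let Assumption 1 hold with $m\ge3$, let $\ell$ be generic, let $u$ be a stable solution, and let $x\in\partial G\cap\Gamma^*$. If $d=2$, infinitely many components of $A$ accumulate at $x$. If $d=3$, there is no neighborhood $B$ of $x$ for which $\partial A\cap B$ lies in a compact connected set of finite length.*

*Proof* Let $d=2$. If $x$ were isolated in $\partial A$, one side of $x$ would lie in $A$ and the other outside $A$. Then $x$ would be an edge point.

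Let $d=3$, and let $\Sigma\supset\partial A\cap B$ be such a set, where $B\subset\Gamma^*$ is a disc. Then $A$ has finite perimeter in $B$, and $0<|A\cap B|<|B|$. So the points of $B$ at which $A$ has density $\frac12$ form a subset of $\Sigma$ of positive length [3, Chapter 3].

At almost every point, $\Sigma$ has an approximate tangent line [9, Chapter 3]. Since $\mathcal H^1(\Sigma\cap B_r(y))\ge r$ for $y\in\Sigma$ and small $r$, it is a tangent line in the ordinary sense.

Choose a point with both properties. Near it, the two cones around the normal miss $\partial A$. By the density, one of them lies in $A$ and the other outside $A$. This is an edge point, contrary to Theorem 1. □

### 3.3 Absolutely continuous multipliers

From now on $m$ is any admissible order. Fix a branch and let $S=\operatorname{supp}\mu$. We call $x\in B$ *degenerate* if $z$ is of class $C^{2m-2}$ near $x$ and $D^kz(x)=0$ for $k\le2m-2$.

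We use a mean value formula of Pizzetti type; compare [7] for $m=2$. Let $K_0$ be smooth, radial, positive in $B_1$ and zero outside. Define radial functions, also zero outside $B_1$, by

$$K_{i+1}(r)=\int_r^1s^{1-n}\int_s^1t^{n-1}K_i(t)\,dt\,ds .$$

Then $\Delta K_{i+1}-K_i$ is a multiple of the Dirac mass at $0$. In $B_1$, the function $K_m$ is positive, radially decreasing and $O(1+|\log r|)$. Write $K_i^{x,r}=K_i((\cdot-x)/r)$. For smooth $v$,

$$\int K_0^{x,r}v=r^{2m}\int K_m^{x,r}\Delta^mv+\sum_{i<m}c_i\,r^{n+2i}\Delta^iv(x). \tag{13}$$

**Lemma 5** *If $m$ is odd, the singular part $\mu_s$ vanishes on the closure in $B$ of the set of degenerate points.*

*Proof* Apply (13) to mollifications of $z\ge0$ at a degenerate point $x$. Since $\Delta^mz=g-\mu$, Fatou's lemma gives

$$\int K_m^{x,r}\,d\mu\le\int K_m^{x,r}g<\infty\qquad\text{if }\overline{B_r(x)}\subset B. \tag{14}$$

The left side is lower semicontinuous in $x$ and the right side is continuous. So (14) extends to the closure.

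For $\mu_s$-a.e. $x$ and all small $s$ we have $\mu(B_s(x))>0$ and $\int_{B_s(x)}|g|\le\frac12\mu(B_s(x))$. As $K_m$ is radially decreasing, integration over its level sets shows that (14) fails at such points. □

Let $\mathscr R$ be the set of $\ell\in\mathscr L$ for which $\mu$ is absolutely continuous on $B$.

**Lemma 6** *The set $\mathscr R$ is relatively closed in $\mathscr L$. On $\mathscr R$, the map $\tau$ is bounded in $W^{2m,q}_{loc}(B)$ for all $q<\infty$, and both $\tau\in C^{2m-1}_{loc}(B)$ and $g\in C_{loc}(B)$ depend continuously on $\ell$. Moreover $\mu=g\chi_S$, and every point of $S\cap B$ is degenerate and satisfies $g\ge0$.*

*Proof* Since $z\in W^{2m-1,1}$, its derivatives up to order $2m-1$ vanish a.e. on $\{z=0\}$. We use the following fact from [4]: if $w$ and $\Delta w$ are locally integrable, then $\Delta w=0$ a.e. on $\{w=0\}$. For $w=\Delta^{m-1}z$ it gives $\mu=g$ a.e. on $A\cap B$, hence $\mu=g\chi_S$.

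Thus $\mu$ is bounded in every $L^q(B)$, uniformly on $\mathscr R$. This implies closedness and, by (5), the bound for $\tau$. Continuous dependence follows by compact embedding and (7). The last two assertions hold $\mu$-a.e., hence on $S\cap B$ by continuity. □

**Lemma 7** *Let $\ell\in\mathscr R$ and $g(x_*)>0$ for some $x_*\in\partial S\cap B$. Then $m$ is odd and $B$ contains an edge point.*

*Proof* We work near $x_*$, where $g\ge g_*>0$. Formula (13) applies to $z$ at points of $S$, and the sum vanishes there. If $m$ is even, then $\Delta^mz=-g\chi_{B\setminus S}$, and (13) at $x_*$ contradicts $z\ge0$.

So $m$ is odd, and $w=\Delta^{m-1}z$ satisfies $\Delta w=g\chi_{B\setminus S}$. The rest follows the usual pattern for obstacle problems without a sign condition [17].

*1. Growth and nondegeneracy.* For $x\in S$, formula (13) and $z\ge0$ give $\|z\|_{L^1(B_{r/2}(x))}\le cr^{2m+n}$. Since $\Delta^mz$ is bounded, interior estimates yield

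$$|w|\le c\operatorname{dist}(\cdot,S)^2,\qquad|\nabla w|\le c\operatorname{dist}(\cdot,S). \tag{15}$$

Let $x\in\partial S$. Near $x$, the function $w$ is subharmonic and not identically zero, and $w(x)=0$. So there are points $y$ arbitrarily close to $x$ with $w(y)>0$. The function $w-\frac{g_*}{2n}|\cdot-y|^2$ is subharmonic off $S$, positive at $y$ and negative on $S$. It is therefore positive somewhere on $\partial B_r(y)$. Letting $y\to x$ gives

$$\sup_{B_r(x)}w\ge\frac{g_*}{2n}r^2\qquad\text{for }x\in\partial S. \tag{16}$$

By (15) and (16), every Lebesgue density point of $S$ is an interior point. Since $\mu$ is absolutely continuous, there are such points arbitrarily close to $x_*$. The largest ball in $S$ around one of them touches $\partial S$. We place the touching point at $0$, with outer normal $e_n$.

*2. Blow-up.* As $r\to0$, the functions $w(r\,\cdot)/(g(0)r^2)$ are precompact in $C^1_{loc}$. Their limits $W$ satisfy

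$$|W|\le c(y_n^+)^2,\qquad|\nabla W|\le cy_n^+,\qquad0\le\Delta W\le1,\qquad\Delta W=1\text{ on }\{\nabla W\ne0\}. \tag{17}$$

The class (17) is compact in $C^1_{loc}$. It is invariant under quadratic scaling and tangential translation.

Let $n=2$, and suppose $M=\sup_{y_2>0}\partial_1W/y_2>0$. Translating and rescaling along a maximizing sequence, we find $\tilde W$ in the class with $\partial_1\tilde W\le My_2$ for $y_2>0$, and with equality at $e_2$. Near each point of equality $\partial_1\tilde W$ is harmonic. The strong maximum principle gives $\partial_1\tilde W=My_2$ on the whole upper half-plane. This contradicts the first bound in (17).

The same argument applies to $-\partial_1W$, so $W$ depends only on $y_n$. For $n=1$ this is trivial. Now (17) and (16) force $W=\frac12(y_n^+)^2$.

Hence, near $0$, we have $w>0$ and thus $\mu=0$ in each cone $\Lambda^+_\delta(0,e_n)$. The opposite cone lies in the touching ball. So $0$ is an edge point. □

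### 3.4 The singular part of the multiplier

Lemma 7 says nothing about free boundary points at which strict complementarity fails. The next lemma covers these points as well.

**Lemma 8** *If $\ell_0$ is an interior point of $\mathscr R$, then its solution satisfies $\partial A\cap B=\emptyset$.*

*Proof* *1. Continuity of $\mu$.* By Lemma 7 and Theorem 1, $g=0$ on $\partial S\cap B$ for a dense set of $\ell\in\operatorname{int}\mathscr R$. For these $\ell$,

$$\mu\text{ is continuous on }B\quad\text{and}\quad\mu(\mu-g)=0. \tag{18}$$

If continuous functions $\mu\ge0$ and $g$ on an interval satisfy $\mu(\mu-g)=0$, then

$$\operatorname{osc}\mu\le\operatorname{osc}g. \tag{19}$$

Indeed, at a point where $\mu>0$ we have $\mu=g$, and $g$ vanishes at the nearest zero of $\mu$, if there is one.

We apply (19) on segments in $B$ and use Lemma 6 and the Arzelà-Ascoli theorem. It follows that (18) holds on all of $\operatorname{int}\mathscr R$, and that $\mu\in C_{loc}(B)$ depends continuously on $\ell$ there.

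*2. A concentrated load.* Suppose $x_0\in\partial A\cap B$ for the load $\ell_0$. Fix a ball $B_{s_0}\Subset B$ with $s_0\le1$. All balls in this proof are centered at $x_0$. For small $\varepsilon$ choose a smooth $\varphi\ge0$ with integral one and compact support in $B_\varepsilon\cap\{z_0>0\}$. Put

$$h=-\varphi N_0(x_0),\qquad\ell_t=\ell_0+th,\qquad V_t=u_t-u_0$$

for small $t>0$. The constants $c$ below do not depend on $\varepsilon$.

Convexity of $C$ gives $N_0(x_0)\cdot V_t(x_0)\ge0$. Since $\mathscr U\hookrightarrow C^1$, estimate (4) yields $\|V_t\|_{\mathscr U}\le ct\varepsilon$. Let

$$M_t(x)=\sum_{k\le2m-1}|D^kV_t(x)|+t\varepsilon .$$

By (5), on $B_{s_0}$,

$$|(-\Delta)^m(\theta V_t)-t\kappa h|\le|\mu_t-\mu_0|+cM_t. \tag{20}$$

On $\operatorname{supp}h$ we have $\mu_t=0$ for small $t$. Elsewhere $|g_t-g_0|\le cM_t$ by (7) and Lemma 6. Applying (19) in the variable $t$ gives

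$$|\mu_t-\mu_0|\le c\sup_{t'\le t}M_{t'}. \tag{21}$$

For each fixed $x$ we even have

$$|\mu_t(x)-\mu_0(x)|\le cM_t(x)\qquad\text{for all small }t. \tag{22}$$

This is immediate from (18) if $g_0(x)=0$. Otherwise $\mu_t(x)/g_t(x)\in\{0,1\}$ is constant for small $t$.

*3. Linearization.* For $p\in\{1,\infty\}$ and $0<\rho\le1$, scaling and covering turn the interior estimate for $\Delta^m$ into

$$\|X\|_{W^{2m-1,p}(B_s)}\le c\rho\|\Delta^mX\|_{L^p(B_{s+\rho})}+c\rho^{1-2m}\|X\|_{L^p(B_{s+\rho})}. \tag{23}$$

Let $\Phi(s)=\sup_{t'\le t}\|V_{t'}\|_{W^{2m-1,\infty}(B_s)}$, which is finite by Lemma 6. By (20), (21) and (23),

$$\Phi(s)\le\tfrac12\Phi(s')+c_\varepsilon t\,(s'-s)^{1-2m}\qquad\text{for }s<s'\le s_0 .$$

The iteration lemma [11, Lemma V.3.1] gives $\Phi(s_0/2)\le c_\varepsilon t$. Then $\Delta^m(\theta V_t)/t$ is bounded on $B_{s_0/2}$ as well. Along a sequence $t\to0$, the quotients $V_t/t$ therefore converge in $C^{2m-1}(B_{s_0/3})$ to some $v$. By (20), (22) and Fatou's lemma,

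$$|v|\le c\varepsilon,\qquad|(-\Delta)^m(\theta v)-\kappa h|\le c\Big(\sum_{k\le2m-1}|D^kv|+\varepsilon\Big). \tag{24}$$

*4. The limit $\varepsilon\to0$.* We have $\|h\|_{L^1}=1$. The same iteration with $p=1$ shows that $\|\Delta^m(\theta v)\|_{L^1(B_{s_0/4})}\le c$. By (23),
$$\|v\|_{W^{2m-1,1}(B_{s_0/5})}\le c\rho+c\rho^{1-2m}\varepsilon$$
for all small $\rho$, so this norm tends to zero with $\varepsilon$. Now (24) implies that $h\to0$ as a distribution near $x_0$. But $h$ converges to a nonzero Dirac mass, a contradiction. □

**Theorem 2** *Let Assumption 1 hold. For generic $\ell$, every stable solution of (1) satisfies*

$$\operatorname{supp}\lambda_s\cap\Gamma^*=\partial A\cap\Gamma^* .$$

*If $m$ is odd, then also $|\lambda_s|(\overline G\cap\Gamma^*)=0$, and every point of $\partial G\cap\Gamma^*$ is a limit of points of $\operatorname{supp}\lambda\setminus\overline G$.*

*Proof* The multiplier vanishes off $A$, and $\mu=g$ on $G\cap\Gamma^*$ by (6). This gives the inclusion "$\subset$".

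For each branch, $\mathscr R\setminus\operatorname{int}\mathscr R$ is nowhere dense by Lemma 6. Let $\ell$ avoid these countably many sets, and suppose that $x\in\partial A\cap\Gamma^*$ lies outside $\operatorname{supp}\lambda_s$. Then $x\in B$ and $\ell\in\mathscr R$ for one of our branches. Hence $\ell\in\operatorname{int}\mathscr R$, contrary to Lemma 8.

Points of $G$ are degenerate, so the remaining assertions follow from Lemma 5. □

### 3.5 Consequences for the Moreau-Yosida regularization

**Lemma 9** *Let $d=2$ or let $m$ be odd, and let $u$ be a stable solution. If $\lambda\in H^{-\omega}(\Gamma,\mathbb R^d)$ for some $\omega\in[0,\frac12)$, then $\lambda$ is absolutely continuous on $\Gamma^*$.*

*Proof* In a branch, $\mu\in H^{-\omega}(B)$. Cutoff functions of the $\varepsilon$-neighborhood of a point ($n=1$) or of a compact $C^1$ arc ($n=2$) can be chosen with $H^\omega$-norm $O(\varepsilon^{1/2-\omega})$. So $\mu$ does not charge such sets.

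Let $n=1$. Then $z\in C^{2m-1}$ and $S$ has no isolated points. By Rolle's theorem, $z^{(2m-1)}=0$ on $S$. Hence $\mu([x,y])=\int_x^yg$ for $x<y$ in $S$, which implies $\mu\le|g|$.

Let $n=2$ and let $m$ be odd. By (6), $z\in H^{2m-\omega}_{loc}\subset C^{2m-2}$. At a point of $A\cap B$ that is not degenerate, some derivative of $z$ of order at most $2m-3$ vanishes and has nonzero gradient. These points lie on countably many $C^1$ arcs. So $\mu$-a.e. point is degenerate, and Lemma 5 applies. □

Let $u_\gamma$, for $\gamma\ge\gamma_0$, be stationary points of the regularized problems

$$\min_u\ j(u)-\int_\Gamma\ell\cdot u+\frac\gamma2\|\tau-P_C(\tau)\|^2_{L^2(\Gamma)},$$

where $P_C$ is the pointwise projection onto $C$. We write $\xi_\gamma=\tau_\gamma-P_C(\tau_\gamma)$ for the constraint violation. The set $A_\gamma=\{\xi_\gamma\ne0\}$ is the active set that a semismooth Newton method has to identify.

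**Theorem 3** *Let Assumption 1 hold, let $\ell$ be generic, and let $u$ be a stable solution with $\partial A\cap\Gamma^*\ne\emptyset$. Suppose $u_\gamma\to u$ in $\mathscr U$ as $\gamma\to\infty$.*

*(i) $\gamma\|\xi_\gamma\|_{L^2}\to\infty$ and $\gamma\|u_\gamma-u\|_{\mathscr U}\to\infty$.*

*(ii) Let $d=2$ or let $m$ be odd. Then neither $\|\xi_\gamma\|_{L^\infty}$ nor $\|u_\gamma-u\|_{\mathscr U}$ is $O(\gamma^{-s})$ for any $s>1-\frac1{2m}$.*

*(iii) Let $d=3$ and $\partial G\cap\Gamma^*\neq\emptyset$. Then the length of $\partial A_\gamma$ plus the number of its components tends to infinity.*

*Proof* We have $\|\xi_\gamma\|_\infty\le c\|u_\gamma-u\|_{\mathscr U}$, so in (i) and (ii) it suffices to treat $\xi_\gamma$. The function $\lambda_\gamma=\gamma\xi_\gamma$ satisfies (2) with $u_\gamma$ in place of $u$. Hence
$$\|\lambda_\gamma-\lambda\|_{H^{-m}}\le c\|u_\gamma-u\|_{\mathscr U}\to0 .$$

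(i) A subsequence of $\lambda_\gamma$ bounded in $L^2$ would give $\lambda\in L^2$, contrary to Theorem 2.

(ii) Suppose $\|\xi_\gamma\|_\infty\le c\gamma^{-s}$ with $1-\frac1{2m}<s<1$. As in Lemma 1, $\|\lambda_\gamma\|_{L^1}\le c$. So $\|\lambda_\gamma\|^2_{L^2}\le c\gamma^{1-s}$. Since $\lambda_\gamma\cdot(\tau_\gamma-\tau)\ge0$ and $\langle\lambda,P_C(\tau_\gamma)-\tau\rangle\le0$, coercivity gives

$$\|u_\gamma-u\|^2_{\mathscr U}\le c\langle\lambda-\lambda_\gamma,\tau_\gamma-\tau\rangle\le c\langle\lambda,\xi_\gamma\rangle\le c\gamma^{-s}$$

for large $\gamma$. Interpolation between $H^{-m}$ and $L^2$ yields

$$\|\lambda_{2\gamma}-\lambda_\gamma\|_{H^{-\omega}}\le c\gamma^{(1-s-\omega/m)/2}.$$

Choose $m(1-s)<\omega<\frac12$ and sum over dyadic $\gamma$. Then $\lambda\in H^{-\omega}$, which contradicts Lemma 9 and Theorem 2.

(iii) Suppose the sum is bounded along a sequence. Joining the components by geodesics, we embed $\partial A_\gamma$ in compact connected sets of bounded length. By Gołąb's theorem [9, Chapter 3], a subsequence converges in the Hausdorff metric to a compact connected set $\Sigma$ of finite length.

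Let $x\in\partial A\cap\Gamma^*$. By Theorem 2, $x\in\operatorname{supp}\lambda$, so each disc around $x$ meets $A_\gamma$ for large $\gamma$. The disc also contains a point that $\tau$ maps into $\operatorname{int}C$, so it meets $\partial A_\gamma$. Thus $\partial A\cap\Gamma^*\subset\Sigma$, contrary to Corollary 1. □

## 4 Examples

### 4.1 A body resting on a wall

We check that contact patches occur for an open set of loads. Let $C$ be a half-space with inner normal $N$, and let $\Gamma\subset C$ contain a relatively open piece $\Gamma_0$ of $\partial C$.

Let $J$ satisfy Assumption 1 with $0\in\mathscr O$ and $F(0)$ smooth. One example is the integral of a smooth function over the domain enclosed by $\tau(\Gamma)$, for which $F(u)$ is a smooth function of $(x,\tau,D\tau)$. Take $\beta$ so large that $j''(0)$ is coercive.

For $0\le\varphi\in C_c^\infty(\Gamma_0)$ with $\varphi\ne0$, put $\ell_0=F(0)-\varphi N$. Then $u=0$ is a stable solution with the smooth multiplier $-\varphi N$. In particular, Theorem 2 does not hold for every load.

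**Theorem 4** *In this setting, for every smooth $\ell$ close enough to $\ell_0$ in the uniform norm, the stable solution near $0$ has $\partial G\neq\emptyset$.*

*Proof* We use an energy argument of the kind known from compact support theorems [5]. On $\Gamma_0$ the gap $z=N\cdot u$ satisfies
$$\beta Lz=|\lambda|-\pi,\qquad\pi=N\cdot(F(u)-\ell).$$
For $\ell=\ell_0$ we have $\pi=\varphi$. So for nearby $\ell$ we have $\pi\ge\pi_*>0$ on a fixed ball $D\Subset\Gamma_0$, and $z$ is uniformly small there.

Testing with $\zeta^2z$ for cutoff functions $\zeta$ removes the multiplier. This gives Caccioppoli's inequality

$$\int_{B_{r/2}(y)}\big(|D^mz|^2+z\big)\le cr^{-2m}\int_{B_r(y)}z^2\qquad\text{for }B_r(y)\subset D.$$

Let $E(r)=r^{-2m}\sup_{B_r(y)}z$. On $B_{1/2}$, the function $r^{-2m}z(y+r\,\cdot)$ has $H^m$-norm at most $cE(r)$ and $L^1$-norm at most $cE(r)^2$. The Gagliardo-Nirenberg inequality gives $E(r/2)\le cE(r)^{1+\epsilon}$ for some $\epsilon>0$.

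If $E$ is small at one radius, it stays bounded along the dyadic radii below it, and $z(y)=0$. Hence $z=0$ on the concentric half of $D$ when $\ell$ is close to $\ell_0$, so $G\ne\emptyset$. For small $u$ we also have $A\ne\Gamma$. Since $\Gamma$ is connected, $\partial G\neq\emptyset$. □

For $d=3$, Corollary 1 and Theorem 3(iii) thus apply to generic loads in a nonempty open set.

### 4.2 The polyharmonic obstacle problem

Let $D\subset\mathbb R^n$ be a bounded smooth domain, with $n\ge1$ arbitrary. Let $\psi\in C^\infty(\overline D)$ be negative on $\partial D$. For $\ell\in C^\infty(\overline D)$ consider

$$\min\ \tfrac12\langle(-\Delta)^mu,u\rangle-\int_D\ell u\qquad\text{s.t. }u\in H_0^m(D),\quad u\ge\psi. \tag{25}$$

We refer to [8] for the underlying linear theory. Put $z=u-\psi$ and $\mu=(-\Delta)^mu-\ell\ge0$. Edge points $x\in D$ are defined as in (3), by requiring $z=0$ a.e. in the first cone and $\mu=0$ in the second.

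**Theorem 5** *Let $m\ge3$ and $n\ge1$. For generic $\ell\in C^\infty(\overline D)$, the solution of (25) has no edge point.*

*Proof* As branches we take rational balls $B\Subset D$ together with bounds on $\|\ell\|_\infty$. Estimate (4) holds, and $(-\Delta)^mz=\mu-g$ with the bounded function $g=(-\Delta)^m\psi-\ell$. The variational inequality gives $\langle\mu,\zeta^2z\rangle=0\le\langle\mu,\zeta^2z'\rangle$ for $\zeta\in C_c^\infty(D)$, which is the complementarity used in section 3.1.

We run the proof of Lemma 4 with $\theta=\kappa=N=\tilde N=1$ and $\mathfrak r=0$. The restriction $n\le2$ was needed there only for Lemmas 1 and 2 and for the term $\mathfrak r$. We now use the linear family of loads

$$h_p=\varepsilon^{-n}\varphi_p(\cdot/\varepsilon),\qquad\varphi_p=(-\Delta)^m(\zeta y_n^mp),\qquad p\text{ affine}.$$

It has dimension $n+1$, and $h_p=0$ on $B_{2\varepsilon}$ because $m+1<2m$.

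Let $\ell'=\ell+th_p$ with $t>0$ and $|p|=1$. Step 1 is unchanged. Step 2 gives $\hat Z-(y_n^+)^mp\to0$ in $L^2(B_1)$, uniformly in $p$ by compactness of the unit sphere. Step 3, with $\nu=1$ in Lemma 3, gives (12) with the exponent $m+\frac54$. Step 4 then yields

$$t\le c|x-x'|^{k_m-m-3/2}\le c|x-x'|^{3/2}.$$

Each set $\mathscr E$ in the proof of Theorem 1 therefore meets every affine space $\{\ell+h_p\mid p\text{ affine}\}$ in a set of Hausdorff dimension at most $2n/3<n+1$. So $\mathscr E$ is nowhere dense, and we conclude as before. □

## References

1. Agmon, S., Douglis, A., Nirenberg, L.: Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions I. Comm. Pure Appl. Math. **12**, 623–727 (1959)
2. Aleksanyan, G.: Regularity of the free boundary in the biharmonic obstacle problem. Calc. Var. Partial Differential Equations **58**, 206 (2019)
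3. Ambrosio, L., Fusco, N., Pallara, D.: Functions of Bounded Variation and Free Discontinuity Problems. Oxford University Press (2000)
4. Ambrosio, L., Ponce, A.C., Rodiac, R.: Critical weak-$L^p$ differentiability of singular integrals. Rev. Mat. Iberoam. **36**, 2033–2072 (2020)
5. Bidaut-Véron, M.F.: Variational inequalities of order $2m$ in unbounded domains. Nonlinear Anal. **6**, 253–269 (1982)
6. Bonnans, J.F., Hermant, A.: Second-order analysis for optimal control problems with pure state constraints and mixed control-state constraints. Ann. Inst. H. Poincaré Anal. Non Linéaire **26**, 561–598 (2009)
7. Caffarelli, L.A., Friedman, A.: The obstacle problem for the biharmonic operator. Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) **6**, 151–184 (1979)
8. Gazzola, F., Grunau, H.C., Sweers, G.: Polyharmonic Boundary Value Problems. Lecture Notes in Mathematics, vol. 1991. Springer (2010)
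9. Falconer, K.J.: The Geometry of Fractal Sets. Cambridge University Press (1985)
10. Figalli, A., Ros-Oton, X., Serra, J.: Generic regularity of free boundaries for the obstacle problem. Publ. Math. IHÉS **132**, 181–292 (2020)
11. Giaquinta, M.: Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems. Princeton University Press (1983)
12. Hintermüller, M., Schiela, A., Wollner, W.: The length of the primal-dual path in Moreau-Yosida-based path-following methods for state constrained optimal control. SIAM J. Optim. **24**, 108–126 (2014)
13. Hunt, B.R., Sauer, T., Yorke, J.A.: Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. Bull. Amer. Math. Soc. **27**, 217–238 (1992)
14. Jacobson, D.H., Lele, M.M., Speyer, J.L.: New necessary conditions of optimality for control problems with state-variable inequality constraints. J. Math. Anal. Appl. **35**, 255–284 (1971)
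15. Keuthen, M., Ulbrich, M.: Moreau-Yosida regularization in shape optimization with geometric constraints. Comput. Optim. Appl. **62**, 181–216 (2015)
16. Monneau, R.: On the number of singularities for the obstacle problem in two dimensions. J. Geom. Anal. **13**, 359–389 (2003)
17. Petrosyan, A., Shahgholian, H., Uraltseva, N.: Regularity of Free Boundaries in Obstacle-Type Problems. American Mathematical Society (2012)
18. Robbins, H.: Junction phenomena for optimal control with state-variable inequality constraints of third order. J. Optim. Theory Appl. **31**, 85–99 (1980)
19. Rockafellar, R.T.: Integrals which are convex functionals II. Pacific J. Math. **39**, 439–469 (1971)
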